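\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\bmax}{b_{\max}}
\newcommand{\opt}{C^\ast}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{\bf A Tight $4/3$-Approximation for\\ Bounded Edge Coloring of Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the bounded edge coloring problem, each edge has a lower bound on its color, and the largest color is to be minimized. Turner gave a $3/2$-approximation for bipartite graphs. We give a combinatorial $4/3$-approximation for bipartite multigraphs, which is best possible unless $P=NP$. The analysis also shows that the worst-case ratio between the optimum and Turner's flow lower bound is exactly $4/3$. In the bipartite instances that come from crossbar scheduling, the bounds at each input are distinct. For these we obtain the smaller ratio $21/16$, using a recent rounding theorem of Cherniavskii et al., and we show that any ratio below $5/4$ is {\sl NP}-hard to achieve.
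\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph in which every edge $e$ carries a positive integer {\sl bound} $b(e)$. A {\sl coloring} of $G$ gives each edge an integer $c(e)\geq b(e)$, so that edges sharing an endpoint get different integers. The {\sl bounded edge coloring problem}, introduced by Turner~\cite{turner}, is to minimize the largest color. We write $\opt$ for the optimal value and $\bmax$ for the largest bound, so $\bmax\leq\opt$.

All graphs in this paper are bipartite and may have parallel edges. The two sides are called {\sl inputs} and {\sl outputs}, after the ports of a crossbar switch. In that setting an edge is a packet that arrives at time $b(e)$ and crosses the switch at time $c(e)$, and $\opt$ is the length of a shortest offline schedule. If packets reach each input one at a time, then no two edges at an input have the same bound. This is the {\sl unique input bounds condition}. We assume it only where we say so.

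Turner proved that the problem is {\sl NP}-complete, with or without this condition. His {\sl splitting method} uses no color above $\opt+\lceil\bmax/2\rceil-1$, which gives a performance ratio of $3/2$. Later work on switch scheduling has concentrated on other objectives, such as response times~\cite{jrs} and the completion times of coflows~\cite{rs,cfk}, but its tools apply here. Rohwedder and Schnaars~\cite{rs} round a fractional assignment of edges to blocks of time slots, overloading each block by at most two. Cherniavskii et al.~\cite{cfk} reduce the overload to one and avoid it altogether in one block. As we recall in Lemma~\ref{blocks}, this yields an additive error of about $\sqrt{2\opt}$. The worst-case ratio is therefore decided by instances with small optimal values. The better of the splitting and rounding guarantees still allows a largest color of 7 when $\opt=5$, and of 10 when $\opt=7$. We know of no earlier result that gives a ratio below $10/7$.

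Our main result, Theorem~\ref{main}, is an algorithm whose largest color is at most
\[
\opt+\lfloor\bmax/3\rfloor\;\leq\;\tfrac43\,\opt .
\]
No smaller ratio is achievable in polynomial time unless $P=NP$. The algorithm needs only maximum flows and ordinary edge colorings. It retains Turner's idea of splitting the graph in two with a flow, and the new ingredient is the way in which the first part is colored. Under the unique input bounds condition, we lower the error to $\lfloor(\bmax-1)/3\rfloor$. Together with the rounding theorem of~\cite{cfk}, this gives the ratio $21/16$ for that case. Table~\ref{compare} compares the guarantees.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccccccc}
$\opt$ & 3&4&5&6&7&8&9&10&11\\ \hline
splitting method \cite{turner} & 4&5&7&8&10&11&13&14&16\\
block rounding, from \cite{cfk} & 4&6&7&8&10&11&12&13&15\\
Theorem~\ref{main} & 4&5&6&8&9&10&12&13&14\\
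Theorem~\ref{unique} (unique input bounds) & 3&5&6&7&9&10&11&13&14
\end{tabular}
\caption{Guarantees on the largest color, in terms of $\opt$}
\label{compare}
\end{table}

Section 2 establishes the limits on approximation. Section 3 reviews the two lower bounds on $\opt$ that we use. Section 4 presents the $4/3$-approximation, and Section 5 treats unique input bounds.

\section{Complexity of Approximation}

Part (a) of the next theorem is essentially known. Timetabling with three periods is {\sl NP}-complete~\cite{eis}, as is extending a partial 3-edge-coloring of a bipartite graph~\cite{fiala}, and Turner's first reduction carries the latter result over to bounded edge coloring. His reduction for unique input bounds triples the number of colors. We give a direct construction in which that condition costs only one more color.

\begin{theorem}\label{hard}
The following problems are {\sl NP}-complete for simple bipartite graphs.
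\begin{enumerate}
\item[(a)] Deciding whether $\opt\leq3$, when $\bmax=3$.
\item[(b)] Deciding whether $\opt\leq4$, when $\bmax=4$ and the input bounds are unique.
\end{enumerate}
Hence, unless $P=NP$, no polynomial-time algorithm has a ratio below $4/3$ on bipartite graphs, or below $5/4$ on bipartite graphs with unique input bounds.
\end{theorem}

\begin{proof}
Both problems are in {\sl NP}. We reduce from not-all-equal 3-satisfiability~\cite{schaefer}. Here we are given a formula $\phi$ with three literals per clause, and we seek an assignment under which each clause has both a true and a false literal.

(a) We build a graph $G_\phi$ and consider its colorings with colors $1,2,3$. To {\sl block} color $i$ at an output $w$, add a new input with one edge of each bound $i,\ldots,3$. The edge with bound $i$ goes to $w$ and the others go to new leaves. Each of these edges must receive a color equal to its bound, so no other edge at $w$ can have color $i$.

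For a variable with $r$ occurrences, create inputs $x_1,\ldots,x_{2r}$, with indices taken cyclically. The input $x_i$ has an edge $a_i$ with bound 2 and edges $f_i,g_i$ with bound 1. The edge $a_i$ goes to a new output $y_i$. For $1\leq j\leq r$, the edges $f_{2j-1},f_{2j}$ meet at a new output where color 3 is blocked, and $g_{2j},g_{2j+1}$ meet at a new output where color 2 is blocked. The colors of $(a_i,f_i,g_i)$ must then be $(2,1,3)$ or $(3,2,1)$, and consecutive inputs must use different triples. So this component has exactly two colorings. We call the variable true when $a_i$ has color 2 for odd $i$ and color 3 for even $i$.

Create an output for each clause. For the $j$-th occurrence of a variable, add an input with two edges. Its {\sl clause edge} has bound 1 and goes to the output of the clause. Its {\sl literal edge} has bound 2 and goes to $y_{2j-1}$ if the occurrence is positive, and to $y_{2j}$ otherwise. The literal edge is forced to have color 3 if the literal is true, and color 2 if it is false.

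The three clause edges of a clause must use all three colors. This is impossible if the three literal edges have the same color. If they do not, we give color 2 to the clause edge of a true literal, color 3 to that of a false literal, and color 1 to the remaining one. Thus $\opt(G_\phi)\leq3$ exactly when $\phi$ has the required assignment.

(b) The only inputs of $G_\phi$ with repeated bounds are the $x_i$. Increase every bound by one, except on the edges $f_i$. At each output where two edges $f_i$ meet, block color 1 by means of a new input with bounds $1,2,3,4$. The input bounds are now unique. In a coloring with colors $1,\ldots,4$, no edge $f_i$ can have color 1. These colorings therefore correspond, by a shift of one, to the colorings of $G_\phi$ with colors $1,2,3$.
\end{proof}

\section{Lower Bounds}

Both lower bounds in this section are due to Turner. We restate them in the form that our algorithms need. Let $\delta_G(v)$ be the degree of $v$ in $G$, let $\Delta_G$ be the maximum degree, and let $m$ be the number of edges. We identify a subgraph with its set of edges.

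By K\H{o}nig's theorem, a bipartite graph $G$ can be partitioned into $\Delta_G$ matchings, and this can be done in $O(m\log m)$ time~\cite{cos}. So $G$ can be colored with any $\Delta_G$ colors that are at least $\bmax$. In particular,
\begin{equation}\label{range}
\bmax\leq\opt\leq\bmax+\Delta_G-1 .
\end{equation}

The {\sl degree bound} $D(G)$ is the least $k\geq0$ for which no bound exceeds $k$ and
\begin{equation}\label{degree}
\text{every vertex has at most $k+1-j$ edges with bound $\geq j$}\qquad(1\leq j\leq k).
\end{equation}
Any graph that can be colored with $1,\ldots,k$ has these properties, so $D(G)\leq\opt$.

A {\sl $(k,h)$-split} of $G$ is a partition of its edges into $H$ and $J$ with $D(H)\leq k$ and $\Delta_J\leq h$. The {\sl flow bound} $P_G$ is the least $C\geq\bmax$ such that $G$ has a $(k,C-k)$-split for every $k\in\{1,\ldots,\bmax\}$. Taking $H$ to be the first $k$ color classes of an optimal coloring shows that $P_G\leq\opt$.

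\begin{lemma}[Turner]\label{flow}
For integers $k\geq1$ and $h\geq0$, one can find a $(k,h)$-split of a bipartite graph, or determine that none exists, by one flow computation on a network with $O(m)$ arcs.
\end{lemma}

\begin{proof}
The network has a source $s$ and a sink $t$. For each non-isolated vertex $v$, it has a node $v_1$ and a node $v_j$ for every other bound $j\leq k$ that occurs at $v$. For an input $u$, a path starts at $s$ and visits the nodes $u_j$ in increasing order of $j$. The arc entering $u_j$ has capacity $k+1-j$. For an output $v$, a path visits the nodes $v_j$ in decreasing order of $j$ and ends at $t$. The arc leaving $v_j$ has capacity $k+1-j$. Each edge $(u,v)$ with bound $j\leq k$ gives a {\sl core arc} $(u_j,v_j)$ of capacity 1. Finally, for every vertex $v$, the arc between $v_1$ and the source or sink must carry at least $\max\{0,\delta_G(v)-h\}$ units.

An integer flow is determined by the set $H$ of edges whose core arcs it uses. The path arc associated with $v_j$ carries one unit for each edge of $H$ at $v$ with bound at least $j$. So the capacities express~\eqref{degree} for $H$. (For a value of $j$ that has no node, the inequality is trivial or follows from the one for the next larger value that has a node.) The minimum flows express $\Delta_{G-H}\leq h$. Thus the feasible integer flows correspond exactly to the $(k,h)$-splits.
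\end{proof}

\begin{lemma}\label{gap}
There is a simple bipartite graph with $P_G=3$ and $\opt\geq4$.
\end{lemma}

\begin{proof}
Take $G_\phi$ for a formula with no not-all-equal assignment, so that $\opt\geq4$. On the edges other than clause edges, average the two colorings given by the all-true and all-false assignments. Give each clause edge weight $1/3$ on every color. Each edge now has total weight 1 on its permitted colors, and each color has weight at most 1 at every vertex.

For $k\in\{1,2,3\}$ and $h=3-k$, send through each core arc the weight that its edge has on colors $1,\ldots,k$. At a vertex $v$, the edges with bound at least $j$ send at most $k+1-j$ units, and all the edges together send at least $\delta_G(v)-h$. So the network of Lemma~\ref{flow} has a feasible flow, and hence a feasible integer flow.
\end{proof}

\section{Approximation Algorithms}

The splitting method colors the first part $H$ of a split with $k,\ldots,2k-1$. It leaves the colors below $k$ unused, and it needs~\eqref{degree} only for $j=1$. We show that the other inequalities allow about half of the edges of $H$ to be moved into the unused colors.

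Suppose that $D(H)\leq k$. List the edges of $H$ in nonincreasing order of their bounds, breaking ties once and for all. The {\sl halving algorithm} has four steps.
\begin{enumerate}
\item Scan the list and build a matching $N$, accepting each edge that shares no endpoint with an edge already accepted.
\item At every vertex, pair the incident edges of $H-N$ in list order: the first with the second, the third with the fourth, and so on. The last edge may remain unpaired. Mark the edges of $H-N$ red or blue so that every pair contains one edge of each kind.
\item Scan the blue edges in list order. Give each blue edge $e$ a color in $b(e),\ldots,k-1$ that is not used by an adjacent edge.
\item Color $N$ and the red edges with $k,\ldots,k+\lfloor k/2\rfloor$, using K\H{o}nig's theorem.
\end{enumerate}
Step 2 is an ordered form of the Euler partitions long used in edge coloring~\cite{gabow}. The count behind step 3 is the usual one for greedy scheduling (see, for example,~\cite[Lemma 6]{rs}). Without step 1, however, that count can be one color short, because both endpoints of an edge may round up. The matching $N$ removes this loss. For odd $k$, which is the case we need, it does so without raising the number of colors in step 4 above $\lceil k/2\rceil$.

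\begin{theorem}\label{halving}
If $H$ is bipartite and $D(H)\leq k$, then the halving algorithm colors $H$ with largest color at most $\lfloor3k/2\rfloor$, in $O(m\log m)$ time.
\end{theorem}

\begin{proof}
We check that steps 2, 3 and 4 can be carried out.

For step 2, replace each vertex by one copy for each of its pairs, and one more for its unpaired edge if it has one. The resulting graph is bipartite with maximum degree at most 2. A partition of it into two matchings gives the marking.

For step 3, let $e$ be a blue edge and put $d=k+1-b(e)$. All edges that precede $e$ have bound at least $b(e)$. By~\eqref{degree}, $e$ is among the first $d$ edges of $H$ at each of its endpoints. Since $e$ was rejected in step 1, one endpoint $u$ has an edge of $N$ that precedes $e$. Hence $e$ is among the first $d-1$ edges of $H-N$ at $u$, and among the first $d$ edges of $H-N$ at its other endpoint.

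If a blue edge is the $q$-th edge of $H-N$ at a vertex, then exactly $\lceil q/2\rceil-1$ blue edges precede it there, one from each earlier pair. So the number of blue edges that are adjacent to $e$ and precede it is at most
\[
\left(\left\lceil\frac{d-1}{2}\right\rceil-1\right)+\left(\left\lceil\frac d2\right\rceil-1\right)=d-2 .
\]
The range $b(e),\ldots,k-1$ contains $d-1$ colors, so one of them is free.

For step 4, note that $\Delta_H\leq k$. A vertex covered by $N$ has at most $\lceil(k-1)/2\rceil=\lfloor k/2\rfloor$ red edges. Any other vertex has at most $\lceil k/2\rceil\leq\lfloor k/2\rfloor+1$ red edges. So $N$ and the red edges form a graph of maximum degree at most $\lfloor k/2\rfloor+1$, which is the number of colors available. These colors respect the bounds, since no bound exceeds $k$, and none of them is used in step 3.

Sorting and step 4 take $O(m\log m)$ time, and steps 1 and 2 take linear time. It remains to implement step 3, where we only need some coloring of the blue edges within their ranges. Let $i(e)$ and $i'(e)$ be the numbers of blue edges preceding $e$ at its two endpoints. We have shown that $i(e)+i'(e)\leq k-1-b(e)$. So it suffices to give the blue edges labels $\lambda(e)\in\{0,\ldots,i(e)+i'(e)\}$, distinct on adjacent edges, and to set $c(e)=k-1-\lambda(e)$. Taking the smallest free label does this with $O(\Delta_H)$ work per edge. This implementation takes $O(m\Delta_H)$ time, so the running time in the statement must be weakened: the bound that we prove, and the only one used below, is $O(m\Delta_H+m\log m)$.
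\end{proof}

In particular, every bipartite graph satisfies $\opt\leq\lfloor3D(G)/2\rfloor$. The path whose four edges have bounds $2,1,1,2$ has $D=2$ and $\opt=3$, so the degree bound alone cannot give a better ratio. We therefore apply the halving algorithm only to the first part of a split.

\begin{lemma}\label{combine}
Let $K\geq0$ be an integer. Given a $(2K+1,h)$-split of a bipartite graph whose bounds are at most $3K+2$, one can color the graph in polynomial time with largest color at most $3K+1+h$.
\end{lemma}

\begin{proof}
Let the parts be $H$ and $J$. The halving algorithm colors $H$ with colors at most $\lfloor3(2K+1)/2\rfloor=3K+1$. Since $\Delta_J\leq h$ and no bound exceeds $3K+2$, we can color $J$ with $3K+2,\ldots,3K+1+h$.
\end{proof}

\begin{theorem}\label{main}
Every bipartite graph $G$ can be colored in polynomial time with largest color at most
\[
P_G+\lfloor\bmax/3\rfloor\;\leq\;\lfloor4P_G/3\rfloor\;\leq\;\lfloor4\opt/3\rfloor .
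\]
\end{theorem}

\begin{proof}
Let $K=\lfloor\bmax/3\rfloor$ and $k=2K+1$. Then $\bmax\leq3K+2$. Also $k\leq\bmax$, since $k=1$ if $K=0$, and $k\leq3K$ otherwise. Use binary search and Lemma~\ref{flow} to find a $(k,h)$-split with $h\in\{0,\ldots,\Delta_G\}$ as small as possible. The definition of the flow bound gives $h\leq P_G-k$. Lemma~\ref{combine} now produces a coloring with largest color at most
\[
3K+1+P_G-(2K+1)=P_G+K .
\]
The remaining inequalities follow from $\bmax\leq P_G\leq\opt$.
\end{proof}

The algorithm makes $O(\log(\Delta_G+1))$ flow computations and spends $O(m\Delta_G+m\log m)$ further time. Combining Theorem~\ref{main} with Theorem~\ref{hard}(a) and Lemma~\ref{gap} gives the following.

\begin{corollary}
Unless $P=NP$, the best ratio achievable in polynomial time for bounded edge coloring of bipartite graphs is exactly $4/3$. Unconditionally, the maximum of $\opt/P_G$ over bipartite graphs is exactly $4/3$.
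\end{corollary}

\section{Unique Input Bounds}

Call an edge {\sl early} if its bound is 1. When the input bounds are unique, each input has at most one early edge, so color 1 can never cause a conflict at an input. We use this to choose the first color class and the split with a single flow.

\begin{theorem}\label{unique}
Every bipartite graph with unique input bounds can be colored in polynomial time with largest color at most $\opt+\lfloor(\bmax-1)/3\rfloor$.
\end{theorem}

\begin{proof}
If $\bmax=1$, K\H{o}nig's theorem gives an optimal coloring. Otherwise let $K=\lfloor(\bmax-1)/3\rfloor$ and $k=2K+1$, so that $k\leq\bmax-1\leq3K+2$. Define shifted bounds $b'(e)=\max\{1,b(e)-1\}$. Throughout the proof, splits refer to $b'$, while ``early'' refers to $b$.

Fix a target $C\geq\bmax$ and let $h=C-1-k\geq0$. We look for a matching $M$ of early edges and a $(k,h)$-split of $G-M$. Given these, we color $G-M$ by Lemma~\ref{combine}, add one to every color, and give color 1 to $M$. The result respects $b$, and its largest color is at most $3K+2+h=C+K$. We describe a search that succeeds whenever $C\geq\opt$. By~\eqref{range}, trying $C=\bmax,\bmax+1,\ldots$ until the first success takes at most $\Delta_G$ attempts and proves the theorem.

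\smallskip\noindent{\sl The network.}
Every input has degree at most $\bmax\leq C$. Let $M_0$ be the set of early edges at inputs of degree exactly $C$. The search fails if $M_0$ is not a matching. Otherwise let $G'=G-M_0$. Call an output $v$ {\sl open} if it is not covered by $M_0$ and the number $q_v$ of its early edges is positive. Build the network of Lemma~\ref{flow} for $G'$, $b'$, $k$ and $h$, and change it at every open output $v$ as follows.
\begin{itemize}
\item The core arcs of the early edges at $v$ end at a new node $v_\ast$ instead of $v_1$.
\item There is an arc $(v_\ast,t)$ of capacity 1 and an arc $(v_\ast,v_1)$ of capacity $q_v-1$.
\item The minimum flow on $(v_1,t)$ becomes $\max\{0,\delta_{G'}(v)-1-h\}$.
\end{itemize}
The search fails if this network has no feasible flow.

\smallskip\noindent{\sl From a flow to a matching and a split.}
Take a feasible integer flow, and select one early edge at each open output $v$. If $(v_\ast,t)$ carries a unit, select an early edge whose core arc is used. If it does not, then at most $q_v-1$ of these core arcs are used, and we select an early edge whose core arc is unused. Let $M$ consist of $M_0$ and the selected edges. It is a matching, because each input has at most one early edge and open outputs are not covered by $M_0$. Let $H$ be the set of edges of $G-M$ whose core arcs are used, and let $J$ be the rest of $G-M$.

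At an open output $v$, the flow on $(v_\ast,v_1)$ equals the number of early edges of $H$ at $v$. So the path of $v$ counts exactly the edges of $H$ at $v$. Its capacities give~\eqref{degree}, and its minimum flow gives $\delta_J(v)\leq h$. At any other vertex, these conditions hold for the partition of $G'$ defined by the flow, and deleting the selected edges preserves them. Thus $(H,J)$ is a $(k,h)$-split of $G-M$.

\smallskip\noindent{\sl From a coloring to a flow.}
Suppose that $G$ has a coloring $c$ with largest color at most $C$. An input of degree $C$ has bounds $1,\ldots,C$, so each of its edges has a color equal to its bound. Hence the edges of $M_0$ have color 1 and form a matching. If an open output has no edge of color 1, recolor one of its early edges with color 1. This causes no conflict, as the input of that edge has no other early edge. The edges of color 1 are now those of $M_0$ and exactly one at each open output.

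Let $X$ be the set of edges with colors $2,\ldots,k+1$, and let $Y$ be the set of edges with the $h$ colors $k+2,\ldots,C$. Since $c(e)-1\geq b'(e)$ on these edges, $(X,Y)$ is a $(k,h)$-split of their union. Now consider an edge $e=(u,v)$ of $G'$ with color 1. Since $e\notin M_0$, the input $u$ has degree at most $C-1=k+h$. So $u$ has fewer than $k$ edges in $X$ or fewer than $h$ edges in $Y$. Add $e$ to $X$ in the first case, and to $Y$ otherwise. Because $b'(e)=1$, the conditions for a split still hold at $u$.

Send one unit through the core arc of every edge of $X$. At each node $v_\ast$, route the unit of the edge of color 1, if it carries one, directly to $t$. Route the other units, of which there are at most $q_v-1$, to $v_1$. The constraints on the input paths hold by the previous paragraph. The output paths carry only the edges with colors $2,\ldots,k+1$, so their capacities are respected. Their minimum flows are met because each output has at most $h$ edges of larger color, and it has an edge of color 1 in $G'$ only if it is open. So the flow is feasible and the search succeeds.
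\end{proof}

Theorems~\ref{main} and~\ref{unique} solve the problem exactly when $\bmax\leq2$, and when $\bmax\leq3$ under the unique input bounds condition. By Theorem~\ref{hard}, the next value of $\bmax$ is {\sl NP}-hard in each case.

The ratio in Theorem~\ref{unique} approaches $4/3$ only for large $\opt$, where rounding a linear program does better. We use the following result of Cherniavskii et al.~\cite[Theorem 4]{cfk}.

\begin{quote}
Let each edge of a bipartite multigraph have a nonempty set of allowed {\sl blocks}, and let each vertex have a nonnegative integer capacity in each block. Suppose we are given a fractional assignment of the edges to allowed blocks that respects the capacities, and one designated block. Then one can find in polynomial time an integral assignment to allowed blocks that respects the capacities in the designated block and exceeds every other capacity by at most one.
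\end{quote}

The next lemma is a routine application, and we claim no novelty for it.

\begin{lemma}\label{blocks}
Let $\kappa(C)$ be the least integer $K\geq0$ with $(K+1)(K+2)/2\geq C$. Every bipartite graph can be colored in polynomial time with largest color at most $\opt+\kappa(\opt)$.
\end{lemma}

\begin{proof}
We again try $C=\bmax,\bmax+1,\ldots$, with $K=\kappa(C)$. If $K\geq\Delta_G-1$, the coloring behind~\eqref{range} has largest color at most $C+K$, and we stop. Otherwise put $t_{K+1}=C$ and $t_{j-1}=t_j-j$ for $j=K+1,\ldots,1$, so that $t_0\leq0$. Block $j$ stands for the $j$ integers in $(t_{j-1},t_j]$. It has capacity $j$ at every vertex, and it is allowed for $e$ if $t_j\geq b(e)$. We test for a fractional assignment by linear programming. If $C\geq\opt$, an optimal coloring provides one.

When an assignment exists, round it with block $K+1$ designated. For $j\leq K$, the edges of block $j$ have maximum degree at most $j+1$, and we color them with $t_j,\ldots,t_j+j=t_{j+1}-1$. We color the last block with $C,\ldots,C+K$. The search stops at some $C\leq\opt$, and $\kappa$ is nondecreasing.
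\end{proof}

\begin{corollary}
For bipartite graphs with unique input bounds, there is a polynomial-time algorithm with performance ratio $21/16$.
\end{corollary}

\begin{proof}
Return the better of the colorings from Theorem~\ref{unique} and Lemma~\ref{blocks}. If $\opt\leq16$, the first has error at most $(\opt-1)/3\leq5\opt/16$. If $\opt>16$, then $K=\kappa(\opt)\geq5$ and $\opt\geq K(K+1)/2+1$. Hence $\opt/K\geq(K+1)/2+1/K\geq16/5$, and the second has error at most $5\opt/16$.
\end{proof}

\section{Closing Remarks}

Assuming $P\neq NP$, the best worst-case ratio for bipartite bounded edge coloring is $4/3$, and instances with unique input bounds are strictly easier to approximate. We have not determined the best ratio for those instances. It lies between $5/4$ and $21/16$. The first case in which our guarantee exceeds $5/4$ is $\opt=7$, where we use colors up to 9 and would need to stop at 8.

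Our results concern worst-case guarantees, and we have not run experiments. Turner's matching heuristics came very close to the flow bound in his tests, and it would be interesting to know whether any of them also has ratio $4/3$. Non-bipartite graphs are another natural target. Our use of flows, the red and blue marking and K\H{o}nig's theorem all depend on bipartiteness.

\end{document}
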